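\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{A\hspace{-3pt}}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Xs}{\mathsf{X}}
\newcommand{\Rs}{\mathsf{R}}
\newcommand{\Bell}{\mathcal{T}}
\newcommand{\AV}{\mathrm{AVaR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RUVE}{\textsf{RUVE}}
\DeclareMathOperator{\capa}{cap}

\title{RUVE: Tight Statistical Upper Bounds for\\
Risk-Averse Stochastic Dual Dynamic Programming}
\author{Claude}
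\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic dual dynamic programming (SDDP) bounds the optimal cost of a
multistage problem from below. In the risk-neutral case, simulation supplies the
matching upper bound. Finding such a bound for nested risk measures is a
long-standing problem. The estimators in use either fail to be upper bounds or
keep a bias, possibly exponential in the horizon $T$, after SDDP has converged.
We use a martingale penalty to construct a risk-averse upper value estimator
(\RUVE). It costs one forward pass, is biased upwards at every iteration, and
becomes exact as SDDP converges. Under a margin condition, its error is at most
five times the sum of the Bellman residuals once this sum is of order $1/T$. A
branching version gives finite-sample confidence bounds in any dimension. For the
nested Average Value-at-Risk it solves $\exp((2+o(1))\sqrt{TB/\sigma})$ stage
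problems, where $\sigma$ is the margin and $B$ bounds the oscillation of the
approximation error. We prove that this cost is optimal, including the
constant $2$.
\end{abstract}

\section{Introduction}
A standard tool for large multistage stochastic optimization problems is SDDP
\cite{PP}. It maintains lower approximations $L_t$ of the optimal cost-to-go
functions $V^\star_t$, together with their greedy policy $\pi$. A lower bound
alone does not tell the user when to stop. If the objective is an expectation,
the remedy is to simulate $\pi$. The total cost of a scenario has three useful
properties. It is \emph{valid}: its mean is at least the optimal value at every
iteration. It is \emph{tight}: its mean tends to the optimal value as the method
converges. It is \emph{cheap}: one scenario takes $T$ stage problems.

In applications such as hydrothermal planning, the expectation is often replaced
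by a nested risk measure \cite{Rus,Sha}. The value of a fixed policy is then no
longer a mean over scenarios. Guigues, Shapiro and Cheng \cite{GSC} describe the
construction of a statistical upper bound in this setting as a long-standing
problem, and propose an estimator that is valid and cheap. It is not tight. In
Section~\ref{sec:ex} we show that its bias can be exponential in $T$ even when
$L=V^\star$.

In this paper we obtain all three properties, and we determine how much more a
finite-sample guarantee costs. The idea comes from the upper value iteration
\textsf{UVIP} of Belomestny, Levin, Naumov and Samsonov \cite{UVIP}. There, moving
the maximum over actions inside the expectation produces an upper solution of the
Bellman equation. A martingale penalty built from an approximate value function
makes this exchange lossless, almost surely, when the approximation is exact. We
apply the idea to a different maximizer, namely the adversary who selects the
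worst-case probabilities inside the risk measure.

\paragraph{Contributions and Organization}
We prove three main results.
\begin{itemize}
\item For every convex risk measure we give a valid, tight and cheap estimator.
Under a margin condition, its error near convergence is bounded by the Bellman
residuals with a constant that does not depend on $T$ (Theorem~\ref{th:one}).
\item We give an upper confidence bound with exact finite-sample coverage. The
number of stage problems it solves does not depend on the state dimension. Under
the margin condition this number is $\exp(O(\sqrt T))$, however many outcomes each
stage has (Theorem~\ref{th:conf}).
\item We prove matching lower bounds for all procedures. The order
$\exp(\Theta(\sqrt T))$ is optimal for risk-averse mixtures of Average
Values-at-Risk. For a single one we also find the constant in the exponent
(Theorem~\ref{th:lower} and Corollary~\ref{cor:minimax}).
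\end{itemize}
Sections~\ref{sec:prel} and~\ref{sec:rel} describe the model and earlier work.
The two algorithms appear in Sections~\ref{sec:main} and~\ref{sec:branch}, and
their guarantees in Section~\ref{sec:theory}. Section~\ref{sec:ex} works out two
examples and Section~\ref{sec:concl} lists what remains open. All deferred proofs
are in Appendix~\ref{app}.

\paragraph{Notations and definitions.}
We write $[N]=\{1,\dots,N\}$ and $y^+=\max(y,0)$. The $i$th unit vector of
$\mathbb R^N$ is $\one_i$, and a scalar added to a vector is added to every
coordinate. For measures, $q\le m$ means $q(A)\le m(A)$ for all measurable $A$.

\section{Preliminary}\label{sec:prel}
We use the control model of \cite{GSC}. At stage $t\in[T]$ the system is in a
state $x\in\Xs_t$ and a control $a\in\mathsf A_t$ is chosen. An outcome $i\in[N]$
then occurs with probability $p_i>0$, independently of the past. The cost is
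$c_t(x,a,i)$ and the next state is $f_t(x,a,i)\in\Xs_{t+1}$. The initial state
$x_1$ is fixed and the terminal cost is $g$.

A \emph{convex risk measure} is a convex, coordinatewise nondecreasing function
$\rho:\mathbb R^N\to\mathbb R$ such that $\rho(Z+u)=\rho(Z)+u$ for
$u\in\mathbb R$. The main example is the Average Value-at-Risk \cite{RU},
\begin{equation}\label{eq:avar}
\AV_\alpha(Z)=\min_{\theta}\Bigl\{\theta+\alpha^{-1}\sum_ip_i(Z_i-\theta)^+\Bigr\},
\qquad\alpha\in(0,1].
\end{equation}
The minimum is attained at the quantile
$\theta_\alpha=\max\{z:\sum_{i:Z_i\ge z}p_i\ge\alpha\}$, and $\AV_1$ is the
expectation. In practice one mostly uses finite mixtures with distinct levels,
\begin{equation}\label{eq:mix}
\rho=\sum_l\lambda_l\AV_{\alpha_l},\qquad\lambda_l>0,\quad\sum_l\lambda_l=1.
\end{equation}
For these we put $\kappa=\sum_l\lambda_l/\alpha_l$.

The optimal cost-to-go functions, which we assume finite, are given by
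$V^\star_{T+1}=g$ and
\[
V^\star_t=\Bell_tV^\star_{t+1},\qquad
(\Bell_tV)(x)=\inf_{a\in\mathsf A_t}
\rho\bigl(c_t(x,a,\cdot)+V(f_t(x,a,\cdot))\bigr).
\]
The value $V^\pi\ge V^\star$ of a policy $\pi$ obeys the same recursion with
$a=\pi_t(x)$.

Our input consists of functions $L_1,\dots,L_T$, $L_{T+1}=g$, and a policy $\pi$.
For a state $x$ at stage $t$ define
\[
x^i=f_t(x,\pi_t(x),i),\qquad
Z_t(x)_i=c_t(x,\pi_t(x),i)+L_{t+1}(x^i),\qquad
r_t(x)=\rho(Z_t(x))-L_t(x).
\]
We call $r_t$ the \emph{Bellman residual}. Computing these quantities at one pair
$(t,x)$ is a \emph{node evaluation}. It is the stage problem that SDDP solves in
its forward pass, and it is our unit of work. Let $\Rs_t$ be the finite set of
states reachable at stage $t$ under $\pi$, and put
\[
R=\sum_{t=1}^T\max_{x\in\Rs_t}r_t(x).
\]
The algorithms do not know $R$, which is a maximum over exponentially many states.

\section{Related Works}\label{sec:rel}
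Deterministic upper bounds for risk-averse SDDP come from inner approximations
\cite{PMF} or from dual SDDP \cite{CL}. They need a second approximation of the
value functions, and their cost grows quickly with the state dimension; see the
discussion in \cite{GSC}.

Statistical bounds usually run the variational formula \eqref{eq:avar} backwards
along one scenario \cite{Sha,KM,GSC}. Jensen's inequality makes them valid, but it
is applied to the whole future cost, which stays random at the optimum.
Importance sampling \cite{KM} and a better choice of $\theta$ \cite{GSC} reduce
the resulting bias without removing it. Another approach samples scenarios from
the worst-case weights of the current approximation \cite{GLCP}. This estimates
the cost under one admissible measure, so before convergence its mean can lie
below the optimal value. The recent paper \cite{KSS} obtains an asymptotic
confidence bound by passing to an end-of-horizon risk functional.

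Martingale penalties for control problems go back to \cite{Rog,BSS}. We take from
\cite{UVIP} the use of upper solutions and of an almost sure Bellman equation to
certify a given approximation. Martingales for nested risk measures are studied
in \cite{PS}. The closest precedent for our first estimator is the pathwise
recursion for convex dynamic programs of Bender, Schweizer and Zhuo \cite{BSZ}
and of Bender, G\"artner and Schweizer \cite{BGS}. That recursion is also biased
upwards and exact at the true solution, and part (i) of Theorem~\ref{th:one}
uses the same Jensen argument. To our knowledge, the horizon-free error bound,
the finite-sample bound and the lower bounds are new.

Our second algorithm combines particle splitting \cite{KH} with the pruning of
paths that are far from optimal, as in optimistic planning \cite{HM}. Hiding a
payoff among the leaves of a tree is a standard way to prove lower bounds
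\cite{KMN}. The convergence argument in Corollary~\ref{cor:sddp} is of the usual
kind for SDDP \cite{GLP,Gui}.

\section{Upper Solutions and the Main Concept of RUVE}\label{sec:main}
Following \cite{UVIP}, we call $(V_t)$ an \emph{upper solution} if $V_{T+1}\ge g$
and $V_t\ge\Bell_tV_{t+1}$ for all $t$. By monotonicity, an upper solution
dominates $V^\star$.

The vector $\Phi_t(x)=Z_t(x)-\rho(Z_t(x))$ has zero risk, so it plays the role of
a martingale increment. Along every scenario $(i_t)$ with states $(x_t)$,
\begin{equation}\label{eq:as}
\sum_{t=1}^Tc_t(x_t,\pi_t(x_t),i_t)+g(x_{T+1})-\sum_{t=1}^T\Phi_t(x_t)_{i_t}
=L_1(x_1)+\sum_{t=1}^Tr_t(x_t).
\end{equation}
If $L=V^\star$ and $\pi$ is greedy, the right-hand side equals $V_1^\star(x_1)$.
This is the almost sure Bellman equation in our setting. It suggests applying
Jensen's inequality only to what is left after the penalty has been removed. For
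$W=V^\star$ or $W=V^\pi$, the remainder $D_t=W_t-L_t$ satisfies $D_{T+1}=0$ and
\begin{equation}\label{eq:gap}
D_t(x)\le r_t(x)+\rho\bigl(Z_t(x)+(D_{t+1}(x^i))_{i\in[N]}\bigr)-\rho(Z_t(x)).
\end{equation}
The following notion splits the increment of $\rho$ over the outcomes.

\begin{defi}
A finite measure $m$ on $[N]\times[0,\infty)$ is a \emph{slack measure} of $\rho$
at $Z$ if
\begin{equation}\label{eq:slack}
\rho(Z+d)-\rho(Z)\le\int(d_i-s)^+\,m(\rmd i,\rmd s)
\qquad\text{for all }d\in\mathbb R^N.
\end{equation}
\end{defi}

The slack $s$ is the amount by which outcome $i$ must get worse before the
adversary puts the corresponding weight on it.

\begin{lem}\label{lem:slack}
\textup{(a)} For the mixture \eqref{eq:mix}, put mass $\lambda_lp_i/\alpha_l$ at
the point $(i,(\theta_{\alpha_l}-Z_i)^+)$ for each pair $(l,i)$. This is a slack
measure of total mass $\kappa$.

\textup{(b)} Every convex risk measure has, at every $Z$, a slack measure of total
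mass at most $N$.

\textup{(c)} Every slack measure satisfies $m(s=0)\ge1$. For each
$d\in\mathbb R^N$ there is a probability measure $q\le m$ of bounded support such
that $\rho(Z+d)-\rho(Z)\le\int(d_i-s)\,q(\rmd i,\rmd s)$.
\end{lem}

The lemma is proved in Section~\ref{pf:slack}. Let $m_{t,x}$ be the slack measure
at $Z_t(x)$, taken from (a) for mixtures and from (b) otherwise. Put
\[
\psi_{t,x,i}(d)=\int(d-s)^+\,m_{t,x}(\{i\},\rmd s).
\]
These functions are convex and nondecreasing, and they vanish at zero. For a
tuning parameter $\Delta>0$, define the sampling probabilities
\begin{equation}\label{eq:mu}
\mu_{t,x}(i)=\frac{T}{T+1}\,
\frac{\psi_{t,x,i}(\Delta)}{\sum_j\psi_{t,x,j}(\Delta)}+\frac{p_i}{T+1}.
\end{equation}
The first term follows the outcomes that are within $\Delta$ of being used by the
adversary. The second keeps all outcomes possible.

\begin{algo}[\RUVE]\label{alg:one}
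Input: $L$, $\pi$, $\Delta$.
\begin{enumerate}
\item Put $X_1=x_1$. For $t=1,\dots,T$, evaluate the node $(t,X_t)$, draw
$I_t\sim\mu_{t,X_t}$, and put $X_{t+1}=X_t^{I_t}$.
\item Put $\widehat D_{T+1}=0$. For $t=T,\dots,1$, put
\[
\widehat D_t=r_t(X_t)+\frac{\psi_{t,X_t,I_t}(\widehat D_{t+1})}{\mu_{t,X_t}(I_t)}.
\]
\item Return $Y=L_1(x_1)+\widehat D_1$.
\end{enumerate}
\end{algo}

One run takes $T$ node evaluations. If $\rho$ is the expectation and the residuals
are nonnegative, then $\mu=p$ and $Y$ equals \eqref{eq:as}. We then recover the
classical estimator with a control variate.

\section{Branching RUVE}\label{sec:branch}
Averaging independent copies of $Y$ gives an asymptotic confidence bound by the
central limit theorem, as is customary in SDDP. A finite-sample bound needs more,
since the adversary may steer towards states that a small sample never visits.

Such steering costs slack. If the approximation error varies by at most $B$ across
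the states of a stage, paths whose total slack clearly exceeds $B$ cannot repay
their cost. The next algorithm explores the remaining paths and records the largest
residual it finds at each stage. By \eqref{eq:as}, replacing averages by maxima
loses nothing when the approximation is exact.

\begin{algo}[Branching \RUVE]\label{alg:branch}
Input: $L$, $\pi$, $B>0$, $\eps>0$, $\delta\in(0,1)$.
\begin{enumerate}
\item Put $b=B+\eps$ and $n=\lceil T^2b\,\eps^{-1}\log(T/\delta)\rceil$. Generation
$1$ consists of $n$ copies of the particle $(x_1,0)$.
\item For $t=1,\dots,T-1$, each particle $(x,S)$ of generation $t$ independently
draws a Poisson point process with intensity $m_{t,x}$. Every point $(i,s)$ with
$S+s\le b$ adds the particle $(x^i,S+s)$ to generation $t+1$.
\item Let $\widehat r_t$ be the largest residual $r_t(x)$ in generation $t$, or $0$
if the generation is empty. Return
\begin{equation}\label{eq:U}
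\widehat U=L_1(x_1)+\sum_{t=1}^T\widehat r_t+\eps.
\end{equation}
\end{enumerate}
\end{algo}

Each particle takes one node evaluation. With $x_{t+1}=x_t^{i_t}$, define
\begin{equation}\label{eq:K}
K_j(b)=\int\mathbb I\{s_1+\dots+s_j\le b\}\,
m_{1,x_1}(\rmd i_1,\rmd s_1)\cdots m_{j,x_j}(\rmd i_j,\rmd s_j),
\qquad K_0(b)=1.
\end{equation}
The expected size of generation $t$ is $nK_{t-1}(b)$.

\section{Theoretical Results}\label{sec:theory}
We use three assumptions. The last one affects only accuracy and cost, and is never
needed for validity.

\begin{assum}\label{A1}
The policy $\pi$ is greedy for $L$, and $L_t\le\Bell_tL_{t+1}$ for all $t\in[T]$.
\end{assum}

SDDP preserves this inequality, since each cut is a minorant of $\Bell_tL_{t+1}$
and the approximations only increase. Under A\ref{A1} we have $L\le V^\star$ and
$0\le r_t\le V^\star_t-L_t$. In particular,
$R\le\sum_t\|V^\star_t-L_t\|_\infty$.

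\begin{assum}\label{A2}
For a fixed choice $W\in\{V^\star,V^\pi\}$ and a known $B>0$, the error
$D_t=W_t-L_t$ satisfies $\max_{\Rs_t}D_t-\min_{\Rs_t}D_t\le B$ for all $t$.
\end{assum}

Only the oscillation of the error is bounded here, so $B$ need not grow with $T$.
For example, let the costs be $\Lambda$-Lipschitz and the transitions
$\zeta$-Lipschitz in the state, with $\zeta<1$. By induction, $V^\star_t$ is
$\Lambda/(1-\zeta)$-Lipschitz. If the same holds for $L_t$, then A\ref{A2} holds
for $W=V^\star$ with $B=2\Lambda\max_t\operatorname{diam}(\Xs_t)/(1-\zeta)$.

\begin{assum}\label{A3}
There are $\eta\ge0$ and $\sigma\in(0,\infty]$ such that
$m_{t,x}(s\le u)\le1+\eta+u/\sigma$ for all $u\ge0$, $t\in[T]$ and $x\in\Rs_t$.
\end{assum}

\begin{rem}\label{rem:margin}
For $\AV_\alpha$, A\ref{A3} reads
$\PP(Z\ge\theta_\alpha-u)\le\alpha(1+\eta+u/\sigma)$. It is a discrete form of a
density bound below the quantile, and $\eta$ accounts for ties. Consider a mixture
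with smallest level $\alpha$, with $p_i=1/N$ and all $\alpha_lN$ integers. Then
A\ref{A3} holds with $\eta=0$ if the entries of each $Z_t(x)$ are at least
$\sigma/(\alpha N)$ apart. In all cases A\ref{A3} holds with $\sigma=\infty$ and
$1+\eta$ equal to the mass bound of Lemma~\ref{lem:slack}.
\end{rem}

\begin{thm}\label{th:one}
Assume \textup{A\ref{A1}} and consider Algorithm~\ref{alg:one}.

\textup{(i)} Let $V^{\rm up}_t(x)$ be $L_t(x)$ plus the mean of $\widehat D_t$ for
a run started at $(t,x)$. Then $V^{\rm up}$ is an upper solution, and
$\E Y\ge V_1^\pi(x_1)\ge V_1^\star(x_1)$.

\textup{(ii)} Assume also \textup{A\ref{A3}} and put
$C=\rme\,(1+\eta+\Delta/(2\sigma))^T$. On every scenario with
$C\sum_tr_t(X_t)\le\Delta$,
\[
0\le Y-L_1(x_1)\le C\sum_{t=1}^Tr_t(X_t).
\]
In particular, if $\eta=0$, $\sigma<\infty$, $\Delta=\sigma/T$ and
$R\le\sigma/(5T)$, then $|Y-V_1^\star(x_1)|\le5R$ on every scenario.
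\end{thm}
\begin{proof}
See Section~\ref{pf:one}.
\end{proof}

\paragraph{Confidence bounds.}
The next theorem is the finite-sample guarantee.

\begin{thm}\label{th:conf}
Assume \textup{A\ref{A1}} and \textup{A\ref{A2}}. The output of
Algorithm~\ref{alg:branch} satisfies
\[
\PP\bigl(L_1(x_1)\le W_1(x_1)\le\widehat U\bigr)\ge1-\delta,
\]
and always $\widehat U-L_1(x_1)\le R+\eps$. The expected number of node evaluations
is at most $nTK_{T-1}(B+\eps)$. Under \textup{A\ref{A3}},
\begin{equation}\label{eq:Kbound}
K_{T-1}(b)\le(1+\eta)^T\exp\bigl(2\sqrt{Tb/\sigma}\bigr).
\end{equation}
\end{thm}
\begin{proof}
See Section~\ref{pf:conf}.
\end{proof}

The algorithm does not need to know $\eta$ or $\sigma$. For comparison, evaluating
the policy on the whole tree takes about $N^{T-1}$ nodes. If the tolerance is
proportional to $T$, the work becomes almost linear in $T$.

\begin{cor}\label{cor:block}
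Assume \textup{A\ref{A1}--A\ref{A3}} and let $H\in[T]$. There is an upper confidence
bound for $W_1(x_1)$ at level $1-\delta$ that exceeds $L_1(x_1)$ by at most
$R+3BT/H$. Its expected number of node evaluations is at most
\[
T+T\,\lceil2H^2\log(2T/\delta)\rceil\,(1+\eta)^H\exp\bigl(2\sqrt{2HB/\sigma}\bigr).
\]
\end{cor}

Both estimators close the gap along a run of SDDP. The hypotheses below are the
usual properties of that method for convex Lipschitz problems.

\begin{cor}\label{cor:sddp}
Let the sets $\Xs_t$ be compact metric spaces. Let $(L^\nu,\pi^\nu)$, $\nu\ge1$,
satisfy \textup{A\ref{A1}}, with $L_t^\nu$ nondecreasing in $\nu$ and Lipschitz
uniformly in $\nu$. Suppose that iteration $\nu$ draws a fresh scenario from
$p^{\otimes T}$, follows $\pi^\nu$ through states $x_t^\nu$, and ensures
$L_t^{\nu+1}(x_t^\nu)\ge(\Bell_tL_{t+1}^\nu)(x_t^\nu)$.

\textup{(i)} Fix $\Delta$. Almost surely, the output of Algorithm~\ref{alg:one}
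converges to $V_1^\star(x_1)$ as $\nu\to\infty$, uniformly over its scenarios. So
its bias and variance tend to zero.

\textup{(ii)} Let \textup{A\ref{A2}} hold for all $\nu$ with the same $B$. At
iteration $\nu$, run Algorithm~\ref{alg:branch} with failure probability
$\delta/(\nu(\nu+1))$, and stop if $\widehat U-L_1^\nu(x_1)\le2\eps$. This rule
stops almost surely. With probability at least $1-\delta$, the final interval
contains $W_1(x_1)$.
\end{cor}
\begin{proof}
Both corollaries are proved in Section~\ref{pf:cors}.
\end{proof}

\paragraph{Lower bounds.}
An \emph{$(\eps,\delta)$-certifier} for a class of instances is a randomized
procedure that makes node evaluations and returns a number $\widehat U$ with two
properties:
\begin{itemize}
\item $\PP(\widehat U\ge V_1^\star(x_1))\ge1-\delta$ on every instance of the class;
\item $\PP(\widehat U\le V_1^\star(x_1)+\eps)\ge1-\delta$ on those with $L=V^\star$.
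\end{itemize}
The nodes $(t,x)$, $x\in\Xs_t$, may be chosen adaptively and need not be reachable.
An evaluation may reveal any local information about the stage-$t$ data at $x$,
including subgradients. Algorithm~\ref{alg:branch} is a certifier for the instances
satisfying A\ref{A1} and A\ref{A2} with $W=V^\star$.

For $z\in\mathbb R^N$ we define a class $\mathcal H(z,B)$ of convex instances. There
is one control, and $p_i=1/N$. The set $\Xs_t$ is a product of $t-1$ probability
simplices in $\mathbb R^N$, and $f_t(x,i)=(x,\one_i)$ records the outcome. Put
\[
c_t(x,i)=z_i\ \ (t<T),\qquad c_T(x,i)=z_i+h(x),\qquad g=0,\qquad
L_t=(T-t+1)\rho(z).
\]
Everything is known except the convex piecewise affine function
$h:\Xs_T\to[0,B]$. All these instances satisfy A\ref{A1} and A\ref{A2}, and the
slack measure at every node is the one at $z$. For $h=0$ we have $L=V^\star$.

\begin{thm}\label{th:lower}
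Let $\rho=\AV_{k/N}$ and $z_i=-s_i$, where
$0=s_1=\dots=s_k\le s_{k+1}\le\dots\le s_N$. Let $T\ge2$ and $0\le b'<B-\eps$. On
the instance $h=0$, every $(\eps,\delta)$-certifier for $\mathcal H(z,B)$ makes at
least
\[
(1-2\delta)\,K_{T-1}(b')
\]
node evaluations in expectation.
\end{thm}
\begin{proof}
See Section~\ref{pf:lower}.
\end{proof}

So the same quantity \eqref{eq:K} governs the upper and the lower bound, for every
slack profile. If all slacks vanish, it equals $\kappa^{T-1}$. Some margin condition
is therefore necessary for a subexponential cost.

Fix a mixture \eqref{eq:mix} with rational levels, numbers $B,\sigma\in(0,\infty)$,
and $\delta\in(0,1/2)$. Consider all instances with horizon $T$ and any $N$ that
satisfy A\ref{A1}--A\ref{A3} with $W=V^\star$ and $\eta=0$. Let
$\mathfrak C_T(\eps)$ be the infimum, over $(\eps,\delta)$-certifiers for this class,
of the worst-case expected number of node evaluations.

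\begin{cor}\label{cor:minimax}
As $T\to\infty$, the following hold.

\textup{(i)} If $\rho=\AV_\alpha$ with $\alpha<1$, and $\eps_T\to0$ with
$\log(1/\eps_T)=o(\sqrt T)$, then
\[
\mathfrak C_T(\eps_T)=\exp\Bigl((2+o(1))\sqrt{TB/\sigma}\Bigr).
\]

\textup{(ii)} If $\rho$ is any mixture other than the expectation and
$\eps\in(0,B/2)$ is fixed, then $\mathfrak C_T(\eps)=\exp(\Theta(\sqrt T))$.

\textup{(iii)} Let $\rho$ be as in \textup{(i)}, and let $\chi\to\infty$ with
$\chi=o(T)$. Suppose that an estimator satisfies $\E Y\ge V_1^\star(x_1)$ and
$0\le Y-L_1(x_1)\le CR$ on all instances of the class with $R\le\chi\sigma/T$. Then
its worst-case expected work is at least $C^{-1}\exp((1+o(1))\sqrt{2\chi})$.
\end{cor}
\begin{proof}
See Section~\ref{pf:minimax}.
\end{proof}

By (iii), the threshold of order $\sigma/T$ in Theorem~\ref{th:one} is optimal up to
a factor $O(\log^2T)$ among estimators of polynomial cost.

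The growth $\exp(\Theta(\sqrt T))$ comes from the kink in \eqref{eq:avar}. Once the
kink is smoothed at a fixed scale, for example by
$\phi(y)=(\alpha\beta)^{-1}\log(1+\rme^{\beta y})$ below, the cost is polynomial in
$T$ without any margin condition.

\begin{prop}\label{prop:smooth}
Let $\rho(Z)=\min_\theta\{\theta+\sum_ip_i\phi(Z_i-\theta)\}$, where
$\phi\in C^2$, $\phi'>0$, $0\le\phi''\le\beta\phi'$ and
$\phi'(-\infty)<1<\phi'(\infty)$. Assume \textup{A\ref{A1}} and
\textup{A\ref{A2}}. Draw
\[
n=\Bigl\lceil T\,\frac{\rme^{\beta(B+\eps)}-1}{\rme^{\beta\eps}-1}\,
\log\frac T\delta\Bigr\rceil
\]
independent scenarios with transition probabilities $p_i\phi'(Z_t(x)_i-\theta)$,
where $\theta$ is a minimizer at $Z_t(x)$. Let $\widehat r_t$ be the largest residual
seen at stage $t$. Then \eqref{eq:U} satisfies
$\PP(W_1(x_1)\le\widehat U)\ge1-\delta$.
\end{prop}
\begin{proof}
See Section~\ref{pf:smooth}.
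\end{proof}

\section{Worked Examples}\label{sec:ex}
In both examples $\rho=\AV_{1/2}$, there is one control, and each stage has a cost
$c_t$ uniform on $\{0,1,2,3\}$. We take $L_t=\frac52(T-t+1)$. The four outcomes have
slacks $2,1,0,0$, each with mass $\frac12$. So A\ref{A3} holds with $\eta=0$ and
$\sigma=2$.

\paragraph{An exact approximation.}
If there are no other costs, then $L=V^\star$, and Algorithm~\ref{alg:one} returns
$5T/2$ on every scenario. The estimator of \cite[(4.27) and (4.30)]{GSC} is
$\mathfrak v_1$, where
\[
\mathfrak v_{T+1}=0,\qquad
\mathfrak v_t=\widehat\theta_t+2(c_t+\mathfrak v_{t+1}-\widehat\theta_t)^+,\qquad
\widehat\theta_t-L_{t+1}\in[1,2].
\]
For every such choice of quantiles, $y_t=\mathfrak v_t-L_t$ satisfies
\[
y_t\ge-\tfrac32,\qquad y_t-\tfrac92\ge2\bigl(y_{t+1}-\tfrac92\bigr)+2c_t.
\]
Let $T\ge3$. With probability $1/64$ the last three costs equal $3$. Then
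$y_{T-2}-\frac92\ge6$, and so $y_1\ge6\cdot2^{T-3}$. It follows that
\[
\E\mathfrak v_1-V_1^\star\ge3\cdot2^{T-8}-\tfrac32.
\]
For $T=24$ the optimal value is $60$ and this bias exceeds $196{,}000$.

\paragraph{An inexact approximation.}
Let $T=2$, and add a cost of $3$ at the second stage if $c_1=1$. Then $L_1=5$ and
$V_1^\star=6$. Sampling from the worst-case weights of $L$ visits only
$c_1\in\{2,3\}$. Its mean is $5$, which wrongly indicates convergence.
Algorithm~\ref{alg:one} has mean $5+\frac12(3-1)^+=6$.

\section{Conclusion and Future Work}\label{sec:concl}
A martingale penalty gives risk-averse SDDP a statistical upper bound that is valid
at every iteration, costs one forward pass, and converges to the optimal value. For
the nested Average Value-at-Risk, a finite-sample guarantee is more expensive. Under
a margin condition its exact price is $\exp((2+o(1))\sqrt{TB/\sigma})$ node
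evaluations.

We have not run numerical experiments. When $B/\sigma$ is large, the bound
\eqref{eq:Kbound} is too large for practice, and Algorithm~\ref{alg:one} is the
natural one to try. The lower bounds concern local access to the costs and use a
state dimension that grows with $T$. It remains open to find the sharp constant in
the exponent for mixtures, and the optimal cost when the slack profile depends on
the state.

\appendix
\section{Proof of the Main Results}\label{app}

\subsection{Proof of Lemma~\ref{lem:slack}}\label{pf:slack}
(a) For any $\theta$, considering the two signs of $Z_i-\theta$ gives
\[
(Z_i+d_i-\theta)^+\le(Z_i-\theta)^++\bigl(d_i-(\theta-Z_i)^+\bigr)^+.
\]
Bound $\AV_\alpha(Z+d)$ by inserting into \eqref{eq:avar} the minimizer
$\theta_\alpha$ for $Z$. We get
\[
\AV_\alpha(Z+d)-\AV_\alpha(Z)\le
\sum_i\frac{p_i}{\alpha}\bigl(d_i-(\theta_\alpha-Z_i)^+\bigr)^+.
\]
Summing over the levels with weights $\lambda_l$ gives \eqref{eq:slack}.

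(b) For $y\ge0$ put $\psi_i(y)=p_i[\rho(Z+y\one_i/p_i)-\rho(Z)]$. This function is
convex, nondecreasing and $1$-Lipschitz, and $\psi_i(0)=0$. Define $m$ by
$m(\{i\}\times[0,s])=\psi_i'(s+)$. Its total mass is at most $N$, and
$\psi_i(y)=\int(y-s)^+m(\{i\},\rmd s)$. By monotonicity and convexity,
\[
\rho(Z+d)\le\rho\Bigl(\sum_ip_i\bigl(Z+d_i^+\one_i/p_i\bigr)\Bigr)
\le\rho(Z)+\sum_i\psi_i(d_i^+).
\]

(c) Taking all $d_i=u>0$ in \eqref{eq:slack} gives $u\le u\,m(s<u)$. Letting
$u\downarrow0$ shows that $m(s=0)\ge1$.

Now fix $d$ and put $u=\sup\{y:m(d_i-s\ge y)\ge1\}$. Then $u$ lies between
$\min_id_i$ and $\max_id_i$, and
\[
m(d_i-s>u)\le1\le m(d_i-s\ge u).
\]
Let $q$ be the restriction of $m$ to $\{d_i-s>u\}$, plus the fraction of its
restriction to $\{d_i-s=u\}$ that makes the total mass one. Then $q\le m$ and $q$
has bounded support. Applying \eqref{eq:slack} to $d-u$ yields
\[
\rho(Z+d)-\rho(Z)\le u+\int(d_i-s-u)^+\,\rmd m=\int(d_i-s)\,\rmd q.
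\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{th:one}}\label{pf:one}
(i) Write $\overline D_t=V_t^{\rm up}-L_t$ and omit the indices $t,x$ on $\psi$ and
$Z$. All sampling probabilities are positive. Conditioning on $I_t$, and using
Jensen's inequality and then \eqref{eq:slack}, we obtain
\begin{align*}
\overline D_t(x)&=r_t(x)+\sum_i\E\bigl[\psi_i(\widehat D_{t+1})\mid X_{t+1}=x^i\bigr]
\ge r_t(x)+\sum_i\psi_i\bigl(\overline D_{t+1}(x^i)\bigr)\\
&\ge r_t(x)+\rho\bigl(Z+(\overline D_{t+1}(x^i))_i\bigr)-\rho(Z).
\end{align*}
Adding $L_t(x)$ gives
\[
V_t^{\rm up}(x)\ge\rho\bigl((c_t(x,\pi_t(x),i)+V_{t+1}^{\rm up}(x^i))_i\bigr)
\ge(\Bell_tV_{t+1}^{\rm up})(x).
\]
Since $V_{T+1}^{\rm up}=g$, backward induction with the first inequality shows that
$V^{\rm up}\ge V^\pi$.

(ii) By A\ref{A3},
\[
\sum_j\psi_j(\Delta)=\int_0^\Delta m(s\le u)\,\rmd u
\le\Delta\Bigl(1+\eta+\frac{\Delta}{2\sigma}\Bigr).
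\]
For $0\le d\le\Delta$, convexity gives $\psi_i(d)\le d\,\psi_i(\Delta)/\Delta$.
Together with \eqref{eq:mu}, this shows that
\[
\frac{\psi_i(d)}{\mu(i)}\le\vartheta d,\qquad
\vartheta=\Bigl(1+\frac1T\Bigr)\Bigl(1+\eta+\frac\Delta{2\sigma}\Bigr).
\]
Note that $1\le\vartheta^T\le C$. On a scenario with $C\sum_tr_t(X_t)\le\Delta$,
backward induction therefore gives
\[
0\le\widehat D_t\le\vartheta^{T-t}\sum_{j\ge t}r_j(X_j)\le\Delta,\qquad t=T,\dots,1.
\]
If $CR\le\Delta$, then $Y\in[L_1(x_1),L_1(x_1)+CR]$ on every scenario. By (i),
$V_1^\star(x_1)$ lies in the same interval. Hence
\begin{equation}\label{eq:CR}
|Y-V_1^\star(x_1)|\le CR\qquad\text{whenever }CR\le\Delta.
\end{equation}
For $\eta=0$ and $\Delta=\sigma/T$ we have $C\le\rme^{3/2}<5$.\qed

\subsection{Proof of Theorem~\ref{th:conf}}\label{pf:conf}
The bound $\widehat U-L_1(x_1)\le R+\eps$ is immediate, and $L\le W$ by A\ref{A1}.

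\emph{Step 1: work.} Since $m_{t,x}(s=0)\ge1$, the sequence $K_j(b)$ is
nondecreasing in $j$. So the expected number of particles is at most
$nTK_{T-1}(b)$. Under A\ref{A3}, for $\beta>0$,
\[
\int\rme^{-\beta s}\,\rmd m_{t,x}
=\int_0^\infty\beta\rme^{-\beta u}m_{t,x}(s\le u)\,\rmd u
\le1+\eta+\frac1{\beta\sigma}\le(1+\eta)\rme^{1/(\beta\sigma)}.
\]
Bounding the indicator in \eqref{eq:K} by $\exp(\beta(b-\sum_ts_t))$ gives
\[
K_{T-1}(b)\le(1+\eta)^T\exp\bigl(\beta b+T/(\beta\sigma)\bigr).
\]
The infimum over $\beta$ is \eqref{eq:Kbound}.

\emph{Step 2: the particles find the sets that the adversary can reach.} Choose
probability measures $q_{t,x}\le m_{t,x}$. They define a Markov chain $(X_t,S_t)$
that starts at $(x_1,0)$ and moves from $(x,S)$ to $(x^i,S+s)$, with
$(i,s)\sim q_{t,x}$. Call its law $\Q$ \emph{admissible}. For $A\subseteq\Rs_j$ put
\[
\capa_j(A)=\sup_{\Q\text{ admissible}}\Q(X_j\in A,\ S_j\le b).
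\]
We claim that
\begin{equation}\label{eq:hit}
\PP(\text{generation $j$ contains no state of }A)\le\exp(-n\capa_j(A)/j).
\end{equation}

Fix an admissible $\Q$. Let $v_t(x,S)$ be the probability of
$\{X_j\in A,S_j\le b\}$ for the chain started from $(x,S)$ at stage $t\le j$. Let
$u_t(x,S)$ be the probability that a particle $(x,S)$ of generation $t$ has a
descendant in generation $j$ with state in $A$. For $S>b$ we have $v_t=0$ and set
$u_t=0$. We show that $u_t\ge v_t/(j-t+1)$.

For $t=j$ we have $u_j=v_j$. Suppose that $u_{t+1}\ge v_{t+1}/\ell$, where
$\ell=j-t$, and let $S\le b$. The number of children that have such a descendant is
Poisson, with mean
\[
\int u_{t+1}(x^i,S+s)\,\rmd m_{t,x}
\ge\frac1\ell\int v_{t+1}(x^i,S+s)\,\rmd q_{t,x}=\frac{v_t(x,S)}{\ell}.
\]
Since $1-\rme^{-y}\ge y/(1+y)$ for $y\ge0$, we get
$u_t\ge v_t/(\ell+v_t)\ge v_t/(\ell+1)$. This completes the induction. The $n$
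initial particles evolve independently, and \eqref{eq:hit} follows.

\emph{Step 3: deterministic residual levels.} Put $\gamma=\eps/(Tb)$ and
\[
\bar r_t=\min\{y\ge0:\capa_t(r_t>y)\le\gamma\}.
\]
The minimum exists because $\Rs_t$ is finite. For the same reason, $\bar r_t>0$
implies $\capa_t(r_t\ge\bar r_t)>\gamma$. By \eqref{eq:hit},
\[
\PP(\widehat r_t<\bar r_t)\le\rme^{-n\gamma/T}\le\delta/T.
\]
By a union bound, it remains to prove the deterministic inequality
\begin{equation}\label{eq:det}
D_1(x_1)\le\sum_{t=1}^T\bar r_t+\eps.
\end{equation}

\emph{Step 4: proof of \eqref{eq:det}.} We use only \eqref{eq:gap}, the oscillation
bound in A\ref{A2}, and $D_{T+1}\le0$. Put $G_t=D_t-\sum_{j\ge t}\bar r_j$. We show
by backward induction that
\begin{equation}\label{eq:ind}
\min_{\Rs_t}G_t\le\eps,\qquad\text{and hence}\qquad\max_{\Rs_t}G_t\le B+\eps=b.
\end{equation}
This is clear for $t=T+1$. For $t=1$ it gives \eqref{eq:det}, as $\Rs_1=\{x_1\}$.

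Suppose that \eqref{eq:ind} holds at all stages after $t$. We build an admissible
$\Q$ from Lemma~\ref{lem:slack}(c). At stages $j<t$, let $q_{j,x}$ be the normalized
restriction of $m_{j,x}$ to $\{s=0\}$. Then $S_t=0$. At stages $j\ge t$, let
$q_{j,x}$ be the measure that the lemma provides for $d_i=D_{j+1}(x^i)$. By
\eqref{eq:gap},
\begin{equation}\label{eq:sub}
G_j(x)\le r_j(x)-\bar r_j+\int\bigl(G_{j+1}(x^i)-s\bigr)\,\rmd q_{j,x},
\qquad t\le j\le T.
\end{equation}
Let $\tau$ be the first $j\in\{t,\dots,T\}$ with $S_j>b$ or $r_j(X_j)>\bar r_j$, and
let $\tau=T+1$ if there is none. Put
\[
M_t=\min\bigl\{b,\min_{\Rs_t}G_t\bigr\},\qquad M_j=G_j(X_j)-S_j\quad(j>t).
\]
By \eqref{eq:sub} and $M_t\le G_t(X_t)$, the process $(M_{j\wedge\tau})_{j\ge t}$ is
a bounded $\Q$-submartingale.

Let $F$ be the event that $r_j(X_j)>\bar r_j$ and $S_j\le b$ for some $j\le T$. The
definition of $\bar r_j$ gives $\Q(F)\le T\gamma$. By the induction hypothesis,
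$M_\tau\le b$ always. Outside $F$, either $S_\tau>b$ or $\tau=T+1$. In both cases
$\tau>t$ and $M_\tau\le0$. Therefore
\[
M_t\le\E_\Q M_\tau\le bT\gamma=\eps.
\]
Since $\eps<b$, this means $\min_{\Rs_t}G_t\le\eps$, which proves \eqref{eq:ind}.\qed

\subsection{Proof of Corollary~\ref{cor:block} and Corollary~\ref{cor:sddp}}
\label{pf:cors}
\begin{proof}[Proof of Corollary~\ref{cor:block}]
Split the stages into $J=\lceil T/H\rceil$ blocks of length at most $H$. Let block
$j$ start at stage $t_j$, and put $t_{J+1}=T+1$. Follow one fixed scenario to obtain
states $y_j\in\Rs_{t_j}$. Run Algorithm~\ref{alg:branch} on block $j$ from $y_j$, with
$\eps=B$ and failure probability $\delta/J$.

Inequality \eqref{eq:gap} is unchanged when one constant is subtracted from all
$D_t$. So Steps 2--4 above apply on block $j$ to
$D-\max_{\Rs_{t_{j+1}}}D_{t_{j+1}}$. With probability at least $1-\delta$, for all
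$j$,
\[
D_{t_j}(y_j)\le\sum_{t_j\le t<t_{j+1}}\widehat r_t+B+\max_{\Rs_{t_{j+1}}}D_{t_{j+1}}.
\]
For $j<J$ the last term is at most $D_{t_{j+1}}(y_{j+1})+B$, and for $j=J$ it is zero.
Hence $D_1(x_1)\le\sum_t\widehat r_t+(2J-1)B$, where $2J-1\le3T/H$. The work bound
follows from Step 1 and $HJ\le2T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sddp}]
The functions $L_t^\nu$ increase, are bounded above by $V_t^\star$, and are uniformly
Lipschitz on a compact set. So they converge uniformly, and
\[
r_t^\nu(x_t^\nu)\le\|L_t^{\nu+1}-L_t^\nu\|_\infty\to0.
\]
Fix $y>0$. If some state reachable under $\pi^\nu$ has residual above $y$, iteration
$\nu$ visits such a state with conditional probability at least $(\min_ip_i)^T$. By
the last display, such visits occur only finitely often. The conditional
Borel--Cantelli lemma then shows that, almost surely, such states exist for only
finitely many $\nu$. Thus $R^\nu\to0$ almost surely.

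Part (i) follows from \eqref{eq:CR}, with the values of $\eta$ and $\sigma$ that are
always available by Remark~\ref{rem:margin}. Part (ii) follows from
Theorem~\ref{th:conf} and $\sum_\nu1/(\nu(\nu+1))=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{pf:lower}
Identify a word $w\in[N]^{T-1}$ with the corresponding vertex of $\Xs_T$. For a
nonempty set $A$ of words put
\[
h_A(x)=3B\max_{w\in A}\bigl(\langle w,x\rangle-T+\tfrac43\bigr)^+.
\]
This function is convex and piecewise affine, with values in $[0,B]$. At a vertex it
equals $B$ if the vertex is in $A$, and $0$ otherwise.

The caps $\{x\in\Xs_T:\langle w,x\rangle\ge T-\frac43\}$ are closed. They are pairwise
disjoint, since in the cap of $w$ each coordinate selected by $w$ is at least
$\frac23$. Outside the caps of $A$, the function $h_A$ vanishes locally. Say that a run
\emph{hits} $A$ if it evaluates a stage-$T$ node in one of these caps. With the same
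internal randomness, the runs on $h=0$ and on $h=h_A$ coincide unless the former hits
$A$.

\begin{lem}\label{lem:hide}
Let $A$ be a random set of words with $\PP(w\in A)\le1/K$ for every $w$. Let a
procedure, independent of $A$, make $\mathcal N$ evaluations on $h=0$. Then this run
hits $A$ with probability at most $\E\mathcal N/K$. Suppose moreover that every
realization of $h_A$ has $V_1^\star(x_1)>L_1(x_1)+\eps$. Then every
$(\eps,\delta)$-certifier for $\mathcal H(z,B)$ has $\E\mathcal N\ge(1-2\delta)K$.
\end{lem}
\begin{proof}
Each evaluation lies in at most one cap. Conditioning on the run gives the first
claim.

For the second claim, fix $A$. Consider the event that the run on $h=0$ does not hit
$A$ and returns $\widehat U\le L_1(x_1)+\eps$. On this event the run on $h_A$ returns
an invalid bound, so the event has probability at most $\delta$. On $h=0$ we have
$\widehat U\le L_1(x_1)+\eps$ with probability at least $1-\delta$. So the run hits $A$
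with probability at least $1-2\delta$. Now average over $A$.
\end{proof}

We turn to the theorem. Here $\rho$ is the average of the $k$ largest coordinates, so
$\rho(z)=0$ and $L=0$. The slack measure has mass $1/k$ at each point $(i,s_i)$. Thus
\[
K_{T-1}(b')=\frac{|\Omega|}{k^{T-1}},\qquad
\Omega=\Bigl\{w\in[N]^{T-1}:\sum_ts_{w_t}\le b'\Bigr\}.
\]
For a prefix $v$, let $c(v)$ be the number of words in $\Omega$ that begin with $v$.
For a proper prefix with $c(v)>0$ put $y_i(v)=k\,c(vi)/c(v)$. The first $k$ letters
have zero slack, so
\[
c(vi)\le c(v1)=\dots=c(vk)\le c(v)/k.
\]
Hence $y(v)$ lies in the polytope $\{y\in[0,1]^N:\sum_iy_i=k\}$. The vertices of this
polytope are the indicators of $k$-element sets. So there is a random $k$-element
subset of $[N]$ that contains each $i$ with probability $y_i(v)$.

Starting from the empty word, draw such a subset independently at each retained
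prefix, and retain the corresponding children. Let $A\subseteq\Omega$ be the set of
leaves of the resulting $k$-ary tree. For $w\in\Omega$ the inclusion probabilities
telescope:
\[
\PP(w\in A)=\frac{k^{T-1}}{|\Omega|}=\frac1{K_{T-1}(b')}.
\]
The risk of a vector is at least the average of any $k$ of its coordinates. Applying
this at each node of the tree gives, on the instance $h_A$,
\begin{equation}\label{eq:gain}
V_1^\star(x_1)\ge\frac1{|A|}\sum_{w\in A}\Bigl(B-\sum_ts_{w_t}\Bigr)\ge B-b'.
\end{equation}
Since $B-b'>\eps$, Lemma~\ref{lem:hide} completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{pf:minimax}
The upper bounds in (i) and (ii) follow from Theorem~\ref{th:conf}. For the lower
bounds, take $N\ge T^2$ such that all $\alpha_lN$ are integers.

\emph{Part (i).} Put $k=\alpha N$ and $s_{k+j}=j\sigma/k$ for $1\le j\le N-k$. Then
$m(s\le u)\le1+u/\sigma$, so $\mathcal H(z,B)$ is contained in our class.

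Let $0<y\le\sigma(1/\alpha-1)$ and $J=\lfloor ky/\sigma\rfloor$, so that $J\le N-k$.
There are $\binom J\ell$ sequences of $\ell$ positive integers with sum at most $J$.
Sorting words by the number $\ell$ of letters with positive slack gives
\[
K_j(y)=\sum_{\ell\ge0}\binom j\ell\binom J\ell k^{-\ell}.
\]
Keep only the term $\ell=\lfloor\sqrt{jy/\sigma}\rfloor$. If $\ell\to\infty$ and
$\ell=o(\min(j,J))$, then Stirling's formula yields
\begin{equation}\label{eq:count}
K_j(y)\ge\frac{\bigl((j-\ell)(J-\ell)/k\bigr)^\ell}{(\ell!)^2}
=\exp\bigl((2+o(1))\sqrt{jy/\sigma}\bigr).
\end{equation}
Fix an integer $M$ with $B/M\le\sigma(1/\alpha-1)$. Put $b'=B-2\eps_T$, $y=b'/M$ and
$j=\lfloor(T-1)/M\rfloor$. Concatenating $M$ words and padding with letters of zero
slack shows that
\[
K_{T-1}(b')\ge K_j(y)^M\ge\exp\bigl((2+o(1))\sqrt{TB/\sigma}\bigr).
\]
Now apply Theorem~\ref{th:lower}.

\emph{Part (ii).} Let $\alpha<1$ be the smallest level and $\lambda$ its weight. Put
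$k=\alpha N$ and $z_i=-i\sigma/k$. By Remark~\ref{rem:margin}, A\ref{A3} holds with
$\eta=0$. Define the nonincreasing probability vector
\[
\omega_i=\sum_{l:\,\alpha_lN\ge i}\frac{\lambda_l}{\alpha_lN}.
\]
Then $\rho(Z)$ is the maximum of $\langle q,Z\rangle$ over all permutations $q$ of
$\omega$, and $\rho(z)=\langle\omega,z\rangle$. Put
\[
\ell=\Bigl\lfloor k\sqrt{B/(4\lambda\sigma T)}\Bigr\rfloor,\qquad
\kappa'=\kappa-\lambda/\alpha,\qquad\xi=(T-1)\ell/N.
\]
Note that $\xi=\Theta(\sqrt T)$ and $\ell/N\to0$. So for large $T$ and
$k-\ell<i\le k$, we have $\omega_i=\kappa/N$ and $\omega_{i+\ell}=\kappa'/N$.

At each prefix, and for each of the $\ell$ pairs $\{i,i+\ell\}$, toss an independent
fair coin to decide whether to exchange the two weights. The resulting permutations
$q$ of $\omega$ serve as transition probabilities and define a law $\Q$ on words. Each
of them satisfies
\begin{equation}\label{eq:loss}
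\rho(z)-\langle q,z\rangle\le\ell\cdot\frac\lambda k\cdot\frac{\ell\sigma}k
\le\frac B{4T}.
\end{equation}
Call a letter of a word \emph{heavy} if it belongs to a pair and has the larger weight
of that pair at its prefix. Call it \emph{light} if it has the smaller weight. Let
$n_+(w)$ and $n_-(w)$ count the heavy and light letters, and put
\[
A=\bigl\{w:\ n_+-n_-\ge\xi(\kappa-\kappa')/2,\ \ n_++n_-\le4\xi\kappa\bigr\}.
\]

First fix the coins. Under $\Q$, the counts $n_+$ and $n_-$ are binomial with means
$\xi\kappa$ and $\xi\kappa'$. By Chebyshev's inequality, $\Q(A)\ge\frac34$ for all
large $T$, whatever the coins. Using $\rho(Z)\ge\langle q,Z\rangle$ at every node,
together with \eqref{eq:loss}, we get on the instance $h_A$
\[
V_1^\star(x_1)-L_1(x_1)\ge B\,\Q(A)-B/4\ge B/2>\eps.
\]

Next fix a word $w$. The number $n_++n_-$ does not depend on the coins, and $n_+-n_-$
is a sum of that many independent random signs. Hoeffding's inequality gives
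\[
\PP(w\in A)\le\exp\Bigl(-\frac{\xi(\kappa-\kappa')^2}{32\kappa}\Bigr).
\]
Lemma~\ref{lem:hide} now gives $\mathfrak C_T(\eps)\ge\exp(\Omega(\sqrt T))$.

\emph{Part (iii).} Take $z$ as in part (i), and put $B_0=\chi\sigma/T$ and $b'=B_0/2$.
For large $T$, the instances of $\mathcal H(z,B_0)$ belong to our class and have
$R\le B_0$. Let $A$ be the random set of Section~\ref{pf:lower}.

On $h=0$ we have $R=0$, so $Y=L_1(x_1)=0$. On $h_A$, the estimator therefore returns
$0$ unless it hits $A$, and it never returns more than $CB_0$. By \eqref{eq:gain}, its
mean is at least $B_0/2$. So it hits each realization of $A$ with probability at least
$1/(2C)$. By Lemma~\ref{lem:hide} and \eqref{eq:count},
\[
\E\mathcal N\ge\frac{K_{T-1}(B_0/2)}{2C}\ge C^{-1}\exp\bigl((1+o(1))\sqrt{2\chi}\bigr).
\]
This proves the corollary.\qed

\subsection{Proof of Proposition~\ref{prop:smooth}}\label{pf:smooth}
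Fix $Z$ and a minimizer $\theta$. The first-order condition shows that
$q_i=p_i\phi'(Z_i-\theta)$ is a probability vector. Since $0\le(\log\phi')'\le\beta$,
for all real $y$ and $d$ we have
\[
\phi(y+d)-\phi(y)\le\phi'(y)\,\frac{\rme^{\beta d}-1}{\beta}.
\]
For $d\in\mathbb R^N$ put $u=\beta^{-1}\log\sum_iq_i\rme^{\beta d_i}$. Inserting
$\theta+u$ into the definition of $\rho(Z+d)$ gives
\begin{equation}\label{eq:ent}
\rho(Z+d)-\rho(Z)\le u+\sum_iq_i\frac{\rme^{\beta(d_i-u)}-1}\beta=u.
\end{equation}

Let $\Q$ be the law of one sampled scenario. Put $b=B+\eps$ and
\[
\gamma=\frac{\rme^{\beta\eps}-1}{T(\rme^{\beta b}-1)},\qquad
\bar r_t=\min\{y\ge0:\Q(r_t(X_t)>y)\le\gamma\}.
\]
The scenarios are independent, so
$\PP(\widehat r_t<\bar r_t)\le\rme^{-n\gamma}\le\delta/T$.

It remains to prove \eqref{eq:ind} for $G_t=D_t-\sum_{j\ge t}\bar r_j$. Assume that it
holds at all stages after $t$. Let $\tau$ be the first $j\ge t$ with
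$r_j(X_j)>\bar r_j$, or $T+1$ if there is none. Put
$M_t=\min\{b,\min_{\Rs_t}G_t\}$ and $M_j=G_j(X_j)$ for $j>t$. By \eqref{eq:gap} and
\eqref{eq:ent}, the process $\exp(\beta M_{j\wedge\tau})$ is a $\Q$-submartingale.
Moreover $M_\tau\le b$, $M_{T+1}=0$ and $\Q(\tau\le T)\le T\gamma$. Hence
\[
\rme^{\beta M_t}\le1+(\rme^{\beta b}-1)T\gamma=\rme^{\beta\eps}.
\]
Since $\eps<b$, we get $\min_{\Rs_t}G_t\le\eps$. This completes the induction, and the
case $t=1$ proves the proposition.\qed

\end{document}
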